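# Axiomatic effect propagation without linearity: marginality, monotonicity, and planarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rules that split a change in the outcome of a structural causal model into a flow on its directed acyclic graph (DAG). Singal and Michailidis (2024) characterized one such rule, the *recursive Shapley value* (RSV), by four axioms, three of which refer to games built by the recursion itself. We characterize RSV on every DAG by three weaker axioms, which mention only counterfactual outcomes and do not include linearity. We then strengthen one of them to Young's monotonicity and determine exactly what remains possible. RSV is monotone if and only if the DAG is *well nested*. Some flow-conserving monotone rule exists if and only if the DAG, with an edge added from its super-source to its outcome, is *planar*. The linear rules of this kind are precisely the mixtures of explicit rules given by planar embeddings. On 3-connected planar graphs, conservation, monotonicity and a sign-reversal property single out one rule, which needs only linearly many counterfactual evaluations.

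**Keywords:** Structural causal model, attribution, Shapley value, monotonicity, planar graph

## 1. Introduction

When the source variables of a causal system change, one would like to know how much of the resulting effect travels along each edge. Singal and Michailidis (2024), extending Singal et al. (2021), answer this with RSV. Their main result (Theorem 4 there) says that RSV is the only rule obeying flow conservation, flow symmetry, flow nullity and flow linearity.

The last three axioms are imposed on a game at each node, and the payoffs of that game are attributions computed upstream. It is therefore hard to see what the axioms demand in terms of the causal model. The following example shows that they can have unexpected consequences.

**Example 1 (Negative flow)** *Let the sources $X_1,X_2,X_3$ all change from 0 to 1, and let*
$$X_4=X_1+X_2,\qquad X_5=\min\{X_4,1\},\qquad Y=X_3\cdot\mathbb I\{X_4+X_5\ge2\}.$$
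*The total effect is 1, and activating an edge never lowers $Y$. Yet RSV sends $-1/6$ along $X_4\to X_5\to Y$ (see §4.1).*

Two questions arise. Which requirements on counterfactual outcomes force RSV? Can a rule conserve flow and also respond monotonically to what an edge contributes? We answer both for every DAG.

First, we strengthen the uniqueness theorem (Theorem 3). We replace nullity and linearity by *marginality*, which says that the flow on an edge depends only on its marginal contributions. We require symmetry only for edges without which there is no effect at all. The four original axioms imply ours, and none of ours can be dropped.

Second, we strengthen marginality to *monotonicity*: larger marginal contributions should not bring less flow. We identify the DAGs on which RSV has this property (Theorem 5). On all other DAGs, no rule obeys the strengthened axioms.

Third, we drop symmetry and describe all rules that obey conservation and monotonicity (Theorem 7). Their existence is equivalent to planarity. On 3-connected planar graphs, these two axioms force linearity up to a constant, which leads to a second uniqueness theorem (Theorem 8).

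**Outline** We set up the problem in §2 and review earlier work in §3. We treat RSV in §4 and general monotone rules in §5. Applications follow in §6 and open questions in §7. Proofs are in the appendices.

## 2. Problem formulation

### 2.1 Causal graph setting

We use the framework of Singal and Michailidis (2024). Fix a finite DAG $G=(V,E)$. Its only sink $t$ is the outcome $Y$, which is not a source variable. The graph includes a *super-source* $0$ with one edge to each source variable. Let $E_j$ be the set of edges leaving $j$. Write $i\preceq j$ if $i=j$ or there is a directed path from $i$ to $j$. All paths are directed and are identified with their edge sets. A *route* is a path from $0$ to $t$. Every edge lies on a route.

A *model* on $G$ consists of:

- real-valued structural equations $x_j=f_j((x_i)_{(i,j)\in E},\xi_j)$ for the non-source variables;
- a law for the noise $\xi$;
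- a *background* and a *foreground* value for each source.

The equations are arbitrary and may ignore some arguments. Counterfactual outcomes are assumed integrable.

Let $S\subseteq E$ be a set of *active* edges. A source $j$ takes its foreground value if $(0,j)\in S$ and its background value otherwise. Any other edge $(i,j)$ passes on the current value of $i$ if it is active. If it is inactive, it passes on the value that $i$ has, for the same noise, when all sources are at background. The expected outcome $y(S)$ defines the *edge game* of the model. The total effect and the *marginal contributions* of an edge $e$ are
$$\delta(y)=y(E)-y(\emptyset),\qquad \Delta_ey(S)=y(S\cup e)-y(S\setminus e).$$
Exchanging background and foreground gives the *reversed model*, whose edge game we denote by $y^*$.

### 2.2 The effect propagation problem

A *rule* $\pi$ assigns a vector in $\mathbb R^E$ to every model on $G$. If this vector depends only on the edge game, we write $\pi(y)$. The rule is *linear* if it is a linear function of $y$.

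A *flow of value $c$ from $u$ to $v$* is a vector in $\mathbb R^E$ with net outflow $c$ at $u$, $-c$ at $v$, and zero elsewhere. By default $u=0$ and $v=t$. A *circulation* is a flow of value zero. In a DAG, a nonnegative flow of value $c\ge0$ is a nonnegative combination of indicators $\mathbf 1_P$ of paths $P$ from $u$ to $v$, with total weight $c$.

Let $\operatorname{tr}(S)$ be the union of the routes contained in $S$. Call $S$ *trim* if $\operatorname{tr}(S)=S$; this includes $S=\emptyset$. For trim $T$, define
$$a_T(S)=\mathbb I\{T\subseteq S\},\qquad \chi_T(S)=\mathbb I\{\operatorname{tr}(S)=T\}.$$

**Lemma 1** *(a) The edge games of models on $G$ are exactly the functions with $y(S)=y(\operatorname{tr}S)$ for all $S$. They form a vector space $\mathcal Y$, and both $(a_T)$ and $(\chi_T)$ are bases of it.*

*(b) If the routes in $S'$ are exactly the routes not in $S$, then $y^*(S')=y(S)$.*

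The proof is in Appendix A. We write $y=\sum_Td_y(T)a_T$ and, following Harsanyi (1963), call the coefficients *dividends*.

## 3. Existing approaches and their limitations

### 3.1 The recursive Shapley value

Suppose $S$ contains $E_i$ for all $i\preceq j$. Let $\mathrm{RSV}_{jk}(S)$ be the Shapley (1953) value of the edge $(j,k)$ in the following game on coalitions $B\subseteq E_j$:
$$
v_j(B)=\begin{cases}y((S\setminus E_0)\cup B)&\text{if }j=0,\\ \sum_{i:(i,j)\in E}\mathrm{RSV}_{ij}((S\setminus E_j)\cup B)&\text{otherwise.}\end{cases}\tag{1}
$$
Then $\pi^{\rm RSV}_{jk}=\mathrm{RSV}_{jk}(E)$. Singal and Michailidis (2024) require conservation, together with Shapley's symmetry, nullity and linearity for each $v_j$. Uniqueness follows from Shapley's theorem, node by node. They note that their symmetry and nullity axioms imply the corresponding statements about $y$, and they propose alternative axioms as a topic for future work.

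### 3.2 Other attributions on causal graphs

Shapley Flow (Wang et al., 2021) conserves flow. Its characterization uses linearity and a boundary-consistency condition on update histories. DAG-SHAP (Sun et al., 2026) averages over topological orders of the edges, so it divides the effect among all edges instead of producing a flow. PE-SHAP (Buleshnyi et al., 2026) applies the Shapley value to a game among mediators. These methods do not settle when conservation and monotonicity are compatible.

### 3.3 Cooperative games and planar flows

Young (1985) replaced linearity by monotonicity in the characterization of the Shapley value, and the proof of Theorem 3 adapts his induction. Restricting symmetry to necessary players is also a known device (Béal and Navarro, 2020). Weber (1988) showed that efficient probabilistic values are mixtures over orderings of the players. His theorem is the case of Theorem 7(b) with no mediators.

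Moving a path across a planar network goes back to Ford and Fulkerson (1956), and face potentials were used for planar flows by Hassin (1981). Matuschke and Peis (2010) relate source–sink planarity to lattice properties of paths. We use these ideas to construct rules. Our main work lies in the converse, where the embedding must be recovered from the axioms.

## 4. RSV without linearity

### 4.1 Intuition

For a nonempty trim set $T$, start a walk at $0$. At each node, choose uniformly among the outgoing edges in $T$. Let $p_T(e)$ be the probability that the walk uses $e$, and put $p_\emptyset=0$. We will show that RSV sends each dividend along this walk:
$$\pi^{\rm RSV}_e(y)=\sum_Td_y(T)\,p_T(e).\tag{2}$$

In Example 1, let $E^{-i}$ be the set of edges not incident to node $i$. Then $y=a_{E^{-1}}+a_{E^{-2}}+a_{E^{-5}}-2a_E$. The flow on $(4,5)$ is therefore $\frac14+\frac14+0-\frac23=-\frac16$.

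### 4.2 Axioms on counterfactual outcomes

Call an edge $e$ *indispensable* if $y(S)=y(\emptyset)$ whenever $e\notin S$.

**Definition 2 (Axioms)** *Let $M,M'$ range over the models on $G$, with edge games $y,y'$.*

1. *Conservation: $\pi(M)$ is a flow of value $\delta(y)$.*
2. *Weak symmetry: indispensable edges leaving the same node receive equal flow.*
3. *Marginality: if $\Delta_ey=\Delta_ey'$, then $\pi_e(M)=\pi_e(M')$.*
4. *Monotonicity: if $\Delta_ey(S)\ge\Delta_ey'(S)$ for all $S$, then $\pi_e(M)\ge\pi_e(M')$.*

Throughout, monotonicity has this meaning, which is Young's. It implies marginality, and marginality implies that the rule depends only on the edge game.

**Theorem 3** *On every DAG, RSV is the unique rule obeying conservation, weak symmetry and marginality. It is given by (2).*

The proof is in Appendix B. The original axioms imply these three. Indeed, two indispensable edges are interchangeable in $y$, so flow symmetry gives weak symmetry. If $\Delta_ey=\Delta_ey'$, then $e$ is null in $y-y'$, so nullity and linearity give marginality.

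The three axioms are independent whenever $G$ has at least two routes. The zero rule fails only conservation, and $\delta(y)p_E$ fails only marginality. Replacing the uniform choice in (2) by a fixed priority order violates only weak symmetry. Moreover, marginality is strictly weaker than the two axioms it replaces: using the uniform walk for positive dividends and the priority walk for negative ones gives a nonlinear rule that obeys conservation and marginality.

### 4.3 Monotonicity of RSV

The Shapley value is monotone, but Example 1 shows that RSV need not be. The following condition is the exact boundary.

**Definition 4 (Well-nested DAG)** *$G$ is well nested if, whenever two distinct internally disjoint paths lead from $u$ to $v$, every path from $u$ to $t$ passes through $v$.*

**Theorem 5** *The following are equivalent: (a) some rule on $G$ obeys conservation, weak symmetry and monotonicity; (b) RSV is monotone on $G$; (c) $G$ is well nested.*

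The proof is in Appendix C. The failure of monotonicity can be exponentially large.

**Example 2 (Exponentially negative flow)** *Take nodes $w_1,\dots,w_{n+1}$, with $w_1$ the only source. For $i\le n$, join $w_i$ to $w_{i+1}$ by two paths $\alpha,\beta$ of length two, and to $t$ by an edge $\gamma$. Add the edge $e=(w_{n+1},t)$. A trim set containing $e$ selects one pattern at each stage:*

| Pattern | $\alpha$ | $\beta$ | $\alpha\beta$ | $\alpha\gamma$ | $\beta\gamma$ | $\alpha\beta\gamma$ |
|---|---|---|---|---|---|---|
| Probability of moving on to $w_{i+1}$ | 1 | 1 | 1 | 1/2 | 1/2 | 2/3 |
| Weight | 1/6 | 1/6 | 1/3 | −1/6 | −1/6 | 2/3 |

*Each probability is the total weight of the patterns containing the given one. Let $\nu(S)$ be the product of the weights of $S$. Checking on the basis $(a_T)$ gives $\pi_e^{\rm RSV}(y)=\sum_S\nu(S)\Delta_ey(S)$, where $\sum\nu=1$ and $\sum|\nu|=(5/3)^n$.*

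*The game $y=\sum_{\nu(S)<0}\chi_S$ takes values in $\{0,1\}$ and has $\Delta_ey\ge0$. Yet $\pi_e^{\rm RSV}(y)=-\frac12\big((5/3)^n-1\big)$.*

## 5. Characterization of monotone rules

We now drop symmetry. Let $G^+$ be the undirected graph obtained from $G$ by ignoring directions and adding an edge between $0$ and $t$.

### 5.1 Sweep rules

**Definition 6 (Sweep)** *A sweep of a trim set $T$ is a sequence of routes $\sigma=(P_0,\dots,P_m)$ with union $T$ and the following property. Each $P_k$, $k\ge1$, arises from $P_{k-1}$ by replacing a nonempty subpath $Q_k$ with a path $R_k$ having the same ends, where the edges and internal nodes of $R_k$ occur in none of $P_0,\dots,P_{k-1}$.*

By default $T=E$. Such a sweep exists exactly when $G^+$ is planar (Lemma 9). It moves a route from left to right across a planar drawing, one face at a time. Each $R_k$ adds one more edge than it adds nodes, so $m=|E|-|V|+1$. The reversed sequence $\bar\sigma$ is also a sweep (Lemma 10).

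Put $R_0=P_0$ and $Q_{m+1}=P_m$. Every edge $e$ has unique indices $\ell(e)<r(e)$ with $e\in R_{\ell(e)}$ and $e\in Q_{r(e)}$. These index its left and right faces. The *dual graph* has vertices $0,\dots,m+1$ and an arc $\ell(e)\to r(e)$ for each $e$.

Let $L_k$ be the set of edges whose arcs lie on a dual path ending at $k$, and put $S_k=\operatorname{tr}(E\setminus L_k)$. In the drawing, $S_k$ is the union of the routes passing to the right of face $k$. The *sweep rule* is
$$\pi^\sigma_e(y)=y(S_{\ell(e)})-y(S_{r(e)}).\tag{3}$$
It obtains all edge flows from $|E|-|V|+3$ values of $y$. Each flow turns out to be a single marginal contribution of its edge, so the behavior in Examples 1 and 2 cannot occur.

### 5.2 Arbitrary DAGs

**Theorem 7** *Let $G$ be any DAG as in §2.1.*

*(a) A rule obeying conservation and monotonicity exists if and only if $G^+$ is planar.*

*(b) The linear rules obeying these two axioms are exactly the convex combinations of sweep rules.*

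*(c) A rule obeying conservation is monotone if and only if, for all models $M,M'$,*
$$\pi(M)-\pi(M')\in\operatorname{conv}\{\pi^\sigma(y-y'):\sigma\text{ a sweep}\}.$$

The proof is in Appendix D. Parts (a) and (c) assume no symmetry, linearity or continuity.

### 5.3 Three-connected DAGs

A rule obeys *reversal* if exchanging background and foreground changes the sign of every flow, as it does for the total effect.

**Theorem 8** *Suppose $G^+$ is a subdivision of a 3-connected planar graph, and let $\sigma$ be any sweep.*

*(a) The rules obeying conservation and monotonicity are exactly*
$$\pi(y)=c+\lambda\pi^\sigma(y)+(1-\lambda)\pi^{\bar\sigma}(y),$$
*where $\lambda\in[0,1]$ and the circulation $c$ do not depend on the model.*

*(b) The unique rule obeying conservation, monotonicity and reversal is $\frac12(\pi^\sigma+\pi^{\bar\sigma})$.*

The proof is in Appendix E.

## 6. Applications

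We revisit the two applications in §7 of Singal and Michailidis (2024).

### 6.1 Causal overdetermination

Suzy and Billy throw rocks at a bottle, so the sources $ST$ and $BT$ change from 0 to 1. Their hits and the outcome obey
$$SH=ST,\qquad BH=BT(1-SH),\qquad BS=\max\{SH,BH\}.$$
Here $G^+$ is a subdivision of $K_4$, so Theorem 8 applies. One sweep is
$$P_0=(0,ST,SH,BS),\quad P_1=(0,ST,SH,BH,BS),\quad P_2=(0,BT,BH,BS).$$
The values $y(S_k)$ are $(1,0,1,0)$ for this sweep and $(1,1,1,0)$ for its reverse.

The rule of Theorem 8(b) gives each thrower $1/2$, as RSV does. It puts $1$ on $SH\to BS$, $-1/2$ on the preempting edge $SH\to BH$, and $0$ on $BH\to BS$. By (2), RSV puts $1/4$ on $BH\to BS$, although Billy hits in neither the background nor the foreground.

### 6.2 Causal unfairness

In the income model (their Equation (20)), each of *age*, *sex* and *edu* is adjacent to both *ms* and *inc*. The first two are adjacent to node $0$, and *edu* is joined to $0$ through *race*. Thus $G^+$ contains a subdivision of $K_{3,3}$. By Theorem 7, every flow-conserving rule on this graph violates monotonicity for some pair of models.

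For one source and $k$ ordered mediators with all forward edges, the results give three regimes. RSV is monotone for $k\le1$. For $k=2$ it is not, but sweep rules are. For $k\ge3$ the graph contains $K_5$, and no flow-conserving rule is monotone.

## 7. Concluding remarks

RSV is forced by three weak conditions on counterfactual outcomes. Monotonicity is compatible with all three exactly on well-nested DAGs, and with conservation alone exactly when $G^+$ is planar.

The impossibility results concern unrestricted structural equations and marginal contributions defined by edge activation. Smaller model classes, or monotonicity defined through path interventions, may allow more. For planar graphs covered by neither Theorem 5(c) nor Theorem 8, we have described the monotone rules but have not given axioms that select one.

## Appendix A. Proof of Lemma 1

**Proof** We use path interventions (Pearl, 2001; Avin et al., 2005). Fix the noise, and let $\mathcal W$ be a set of paths from $0$ to $j$. For a source $j$, let $x_j[\mathcal W]$ be its foreground value if $\mathcal W\ne\emptyset$ and its background value otherwise. For other nodes, set
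$$x_j[\mathcal W]=f_j\big((x_i[\mathcal W_i])_{(i,j)\in E},\xi_j\big),$$
where $\mathcal W_i$ consists of the paths to $i$ whose extension by $(i,j)$ lies in $\mathcal W$.

Induction in topological order gives three facts. First, $x_j[\emptyset]$ is the background value of $j$. Second, with active set $S$, node $j$ takes the value $x_j[\mathcal W]$, where $\mathcal W$ is the set of paths from $0$ to $j$ in $S$. Third, reversing the model amounts to complementing $\mathcal W$. Taking $j=t$ proves (b) and the identity $y(S)=y(\operatorname{tr}S)$.

Conversely, let $y$ satisfy this identity. Let each node $j\ne0,t$ store an integer code for a set of paths from $0$ to $j$. A source $j$ has background $\emptyset$ and foreground $\{(0,j)\}$. Every other node extends its parents' paths by the incoming edges and collects the results. The sink does the same, and outputs $y$ at the union of the routes collected. With active set $S$, the output is $y(\operatorname{tr}S)=y(S)$.

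Hence $\mathcal Y$ is the space of all functions on trim sets, with basis $(\chi_T)$. The relation $a_T=\sum_{T'\supseteq T}\chi_{T'}$ is unitriangular, so $(a_T)$ is also a basis. □

## Appendix B. Proof of Theorem 3

**Proof** *Formula (2).* Recursion (1) is linear in $y$, so let $y=a_T$. We show by induction on $j$, in topological order, that $\mathrm{RSV}_{jk}(S)=a_T(S)p_T(j,k)$. For $T=\emptyset$ both sides vanish. Otherwise, let $c$ be the probability that the walk visits $j$. By definition if $j=0$, and by the induction hypothesis if not,
$$v_j(B)=c\,a_T((S\setminus E_j)\cup B)=c\,a_T(S)\,\mathbb I\{T\cap E_j\subseteq B\}.$$
The Shapley value gives $c\,a_T(S)/|T\cap E_j|$ to each edge of $T\cap E_j$ and zero to the others. This is the claim.

*RSV obeys the axioms.* For nonempty $T$, $p_T$ is a flow of value one, so (2) gives conservation. Next,
$$y(S\setminus e)=\sum_{T\not\ni e}d_y(T)a_T(S),\qquad y(S)-y(S\setminus e)=\sum_{T\ni e}d_y(T)a_T(S).$$
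By the second identity, $\Delta_ey$ and the dividends of the sets containing $e$ determine each other. Since $p_T(e)=0$ for $e\notin T$, marginality follows. By the first identity, $e$ is indispensable exactly when it lies in every nonempty $T$ with $d_y(T)\ne0$. Two edges of $T$ leaving the same node have equal $p_T$, so weak symmetry follows.

*Uniqueness.* Let $\pi$ obey the three axioms. We induct on the number of nonempty $T$ with $d_y(T)\ne0$. If $e$ is not indispensable, one such $T$ omits $e$. Put $y'=y-d_y(T)a_T$. Marginality and the induction hypothesis give
$$\pi_e(y)=\pi_e(y')=\pi_e^{\rm RSV}(y')=\pi_e^{\rm RSV}(y).$$
In the base case every edge is indispensable, and this step is vacuous.

Now process the nodes in topological order. At node $j$, both rules have the same total outflow: it is $\delta(y)$ if $j=0$ and the common inflow otherwise. They agree on the edges of $E_j$ that are not indispensable. Both split the remainder equally among the indispensable ones. So they agree on $E_j$. □

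## Appendix C. Proof of Theorem 5

**Proof** Theorem 3 shows that (a) and (b) are equivalent.

*(b) implies (c).* For trim sets $T\subseteq T'$ and $e\in T$, we have $\Delta_ea_{T'}\le\Delta_ea_T$. So (b) gives $p_{T'}(e)\le p_T(e)$.

Suppose that $A,B$ are distinct internally disjoint paths from $u$ to $v$, and that a path $Z$ from $u$ to $t$ avoids $v$. Choose paths $D$ from $0$ to $u$ and $C$ from $v$ to $t$. Let $z$ be the first node of $Z$ on $C$, and let $w$ be the last node of $Z$ before $z$ that lies on $A\cup B$. We may assume that $w$ lies on $A$. Let $Z'$ be the part of $Z$ from $w$ to $z$.

Put $T=D\cup A\cup C\cup Z'$, and let $e$ be the first edge of $C$. Then $p_T(e)=1/2$. However, $p_{T\cup B}(e)$ equals $2/3$ if $w=u$ and $3/4$ otherwise. This is a contradiction.

*(c) implies (b).* Fix $e=(j,k)$ and let $U=\{i:i\preceq j\}$. An edge with tail in $U$ is *good* if it is $e$ or has its head in $U$, and *bad* otherwise. Every node of $U$ has a good edge. Call the node *risky* if it also has a bad edge.

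Consider two distinct internally disjoint paths from some $u$ to some $v\in U$. No node on them other than $v$ is risky. Otherwise we could go from $u$ to that node, take a bad edge, and reach $t$ without meeting $v$. This has two consequences for a risky node $i$.

- Node $i$ has only one good edge. This is clear for $i=j$. For $i\ne j$, two good edges would extend to paths to $j$, and their parts up to the first meeting would form such a pair.
- Every path from $0$ to $j$ visits $i$. Otherwise, compare it with a path from $0$ to $j$ through $i$. The parts between the nearest common nodes before and after $i$ would form such a pair.

Let $T\ni e$ be trim. It contains the good edge of every risky node. Sample the walk's choice at each node in advance. The walk uses $e$ exactly when every risky node chooses its good edge, so
$$p_T(e)=\prod_{i\text{ risky}}|T\cap E_i|^{-1}.$$

At each risky $i$, order $E_i$ uniformly and independently, and delete the bad edges that follow the good one. Let $\mathbf S$ be what remains of $E$. The product above equals $\mathbb P(T\subseteq\mathbf S)$. Hence $\pi_e^{\rm RSV}(y)=\mathbb E[\Delta_ey(\mathbf S)]$ on the basis $(a_T)$, and so on all of $\mathcal Y$. This expression is monotone. □

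## Appendix D. Proof of Theorem 7

**Proof** We use Lemmas 9, 10 and 12, which are stated and proved below.

*Step 1: sweep rules obey both axioms.* By (3) and Lemma 10(a),
$$\pi^\sigma(y)=y(E)\mathbf 1_{P_0}+\sum_{k=1}^my(S_k)(\mathbf 1_{R_k}-\mathbf 1_{Q_k})-y(\emptyset)\mathbf 1_{P_m}.$$
The middle terms are circulations, so conservation holds. The same lemma gives $\pi_e^\sigma(y)=\Delta_ey(S_{\ell(e)})$, so monotonicity holds.

*Step 2: weights.* Let $\pi$ be a linear rule obeying both axioms. For trim $S\ni e$, define the *weight* $\mu_e(S)=\pi_e(\chi_S)$. It is nonnegative because $\Delta_e\chi_S\ge0$. We have
$$y-\sum_{S\ni e}\Delta_ey(S)\chi_S=y(\,\cdot\setminus e),$$
where, as below, sums run over trim sets. All marginal contributions of $e$ vanish in the game on the right. Therefore
$$\pi_e(y)=\sum_{S\ni e}\mu_e(S)\Delta_ey(S).\tag{4}$$
For nonempty trim $T$, the vector $q_T=\pi(a_T)$ is a flow of value one. It vanishes outside $T$, and
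$$q_T(e)=\sum_{S\supseteq T}\mu_e(S)\qquad(e\in T).\tag{5}$$

*Step 3: part (b).* We induct on the number of nonzero weights. By Lemma 12, there is a sweep $\sigma$ with $\varepsilon:=\min_e\mu_e(S_{\ell(e)})>0$. The rule $\pi^\sigma$ has weights $\mathbb I\{S=S_{\ell(e)}\}$. So $\pi'=\pi-\varepsilon\pi^\sigma$ has the form (4) with nonnegative weights $\mu'$, fewer of which are nonzero.

For a route $P$, the vector $\pi'(a_P)$ is a flow of value $1-\varepsilon$ supported on $P$. Hence $\sum_{S\supseteq P}\mu'_e(S)=1-\varepsilon$ for $e\in P$, and $\varepsilon\le1$. If $\varepsilon=1$, all weights $\mu'$ vanish and $\pi=\pi^\sigma$. Otherwise, apply the induction hypothesis to $\pi'/(1-\varepsilon)$. With Step 1, this proves (b).

*Step 4: continuity.* Now let $\pi$ be any rule obeying both axioms. For a route $P$ and $c\in\mathbb R$, the vector $\pi(y+ca_P)-\pi(y)$ vanishes outside $P$ by marginality. It is a flow of value $c$, so it equals $c\mathbf 1_P$.

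Let $z_e=\sum_{P\ni e}a_P$, a sum over the $N_e$ routes through $e$. If $S\cup e$ contains a route through $e$, then $\Delta_ez_e(S)\ge1$. Otherwise $\Delta_ey(S)=0$ for every $y\in\mathcal Y$. With $b=\|y-y'\|_\infty$, it follows that $\Delta_ey'\le\Delta_e(y+2bz_e)$, and so $\pi_e(y')\le\pi_e(y)+2bN_e$. Thus $\pi$ is Lipschitz.

*Step 5: parts (a) and (c).* Take a smooth, even, compactly supported probability density $\rho$ on $\mathcal Y$, and set
$$\pi^\eta(y)=\int\pi(y+\eta z)\rho(z)\,dz\qquad(\eta>0).$$
This rule is smooth and monotone. It obeys conservation because $\delta$ is linear and $\rho$ is even. It converges to $\pi$ as $\eta\to0$.

Each derivative $D\pi^\eta(y)$ is a linear rule obeying both axioms. Conservation follows by differentiating. Monotonicity follows because $s\mapsto\pi_e^\eta(y+sz)$ is nondecreasing when $\Delta_ez\ge0$. By (b),
$$D\pi^\eta(y)\in\operatorname{conv}\{\pi^\sigma:\sigma\text{ a sweep}\}.\tag{6}$$
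In particular, a sweep exists. With Lemma 9 and Step 1, this proves (a).

Integrate (6) along the segment from $y'$ to $y$ and let $\eta\to0$. Since there are finitely many sweeps, we obtain the inclusion in (c). Conversely, that inclusion implies monotonicity, because every $\pi^\sigma$ is linear and monotone. □

### Details on Lemmas 9 and 10

**Lemma 9** *A sweep exists if and only if $G^+$ is planar. Each sweep gives an embedding of $G^+$ whose facial cycles are $Q_k\cup R_k$ for $1\le k\le m$, together with $P_0$ and $P_m$ closed up by the added edge.*

**Proof** Given a sweep, draw $P_0$ and the added edge as a cycle. Then draw each $R_k$ inside the face bounded by $P_{k-1}$ and the added edge.

Conversely, draw $G$ with $0$ and $t$ on the outer face, and split that face into a left and a right part. We use three standard facts about such drawings (Tamassia and Tollis, 1986; Di Battista et al., 1999, §4.2):

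1. Each inner face is bounded by two internally disjoint paths with common ends, and each outer part by a route.
2. Around each node, the incoming edges are consecutive, and so are the outgoing edges.
3. The dual, oriented from left to right, is acyclic. The two outer parts are its only source and only sink.

Number the faces $0,\dots,m+1$ in topological order. Let $Q_k$ and $R_k$ be the left and right sides of face $k$. Let $P_k$ consist of the edges with left face at most $k$ and right face greater than $k$. Then $P_0$ is a route, $Q_k\subseteq P_{k-1}$, and $P_k=(P_{k-1}\setminus Q_k)\cup R_k$. So the $P_k$ are routes, and they cover $E$. The edges of $R_k$ have left face $k$. By fact 2, every edge at an internal node of $R_k$ has left face at least $k$. Hence the edges and internal nodes of $R_k$ are new. □

An *ear* of a nonempty trim set $T$ is a nonempty path whose ends are nodes of $T$ and whose edges and internal nodes lie outside $T$. For a sweep, put
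$$T_k=P_k\cup\dots\cup P_m=E\setminus(Q_1\cup\dots\cup Q_k)\qquad(0\le k\le m).$$
Nodes and edges that leave the current route never return. So $Q_k$ is an ear of $T_k$ with both ends on $P_k$, for $1\le k\le m$.

Conversely, suppose $T$ has a sweep starting at $P'$, and $Q$ is an ear of $T$ with both ends on $P'$. Divert $P'$ through $Q$ and place the resulting route at the front. By Definition 6, this gives a sweep of $T\cup Q$. We call this operation *prepending* $Q$.

**Lemma 10** *Every sweep has the following properties.*

*(a) $S_0=E$ and $S_{m+1}=\emptyset$. For each edge, $e\in S_{\ell(e)}$ and $\operatorname{tr}(S_{\ell(e)}\setminus e)=S_{r(e)}$.*

*(b) For $1\le k\le m$, we have $T_k\subseteq S_k$ and $Q_k\cap S_k=\emptyset$. The set $S_k$ is determined by $P_0,\dots,P_{k-1}$ and $Q_k$.*

*(c) For $1\le k\le m$, every path in $S_k$ with the same ends as $Q_k$ lies in $T_k$.*

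*(d) $\bar\sigma$ is a sweep. Its set $\bar S_{m+1-k}$ contains exactly the routes not contained in $S_k$.*

**Proof** Fix a route $P$. Any flow is constant on $R_m$, whose internal nodes meet no other edges. Subtracting an integer multiple of $\mathbf 1_{R_m}-\mathbf 1_{Q_m}$ from $\mathbf 1_P$ therefore leaves an integer flow of value one on $P_0\cup\dots\cup P_{m-1}$. Repeating this, we find integers $h_P(k)$ with
$$\mathbf 1_P=\mathbf 1_{P_0}+\sum_{k=1}^mh_P(k)(\mathbf 1_{R_k}-\mathbf 1_{Q_k}).$$
With $h_P(0)=1$ and $h_P(m+1)=0$, this reads
$$\mathbf 1_P(e)=h_P(\ell(e))-h_P(r(e)).\tag{7}$$

All $Q_k$ and $R_k$ are nonempty, so every dual path extends to one from $0$ to $m+1$. By (7), $h_P$ is nonincreasing along dual paths, and hence takes values in $\{0,1\}$. Also, $1-h_P(k)$ counts the edges of $P$ on any dual path from $0$ to $k$. Therefore
$$h_P(k)=\mathbb I\{P\cap L_k=\emptyset\}=\mathbb I\{P\subseteq S_k\}.\tag{8}$$

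(a) Equation (8) gives $S_0$ and $S_{m+1}$. By (7) and (8), $S_{\ell(e)}$ contains every route through $e$, and its other routes are exactly those of $S_{r(e)}$.

(b) We have $L_k=Q_k\cup\bigcup_{e\in Q_k}L_{\ell(e)}$. By induction, $L_k$ is determined by the stated data and satisfies $Q_k\subseteq L_k\subseteq Q_1\cup\dots\cup Q_k$. Since $T_k$ is trim, the claims follow.

(c) Let $R$ be such a path and put $P=(P_{k-1}\setminus Q_k)\cup R$. By (b), $P\subseteq S_k$, so $h_P(k)=1$. We show by downward induction that $h_P(i)=1$ for all $i\le k$. For $i<k$, pick $e\in R_i$. If $r(e)\le k$, then $h_P(i)\ge h_P(r(e))=1$. Otherwise $e\in P_{k-1}\setminus Q_k\subseteq P$, and (7) gives $h_P(i)=1$. By (8), $P$ avoids $Q_1,\dots,Q_k$.

(d) The reversed sequence is a sweep because each $Q_k$ is an ear of $T_k$. Its indices are $\bar\ell=m+1-r$ and $\bar r=m+1-\ell$. The function $k\mapsto1-h_P(m+1-k)$ satisfies (7) for $\bar\sigma$ and equals 1 at 0. These conditions determine it, since the dual is connected. Now apply (8) to $\bar\sigma$. □

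### Details on Lemmas 11 and 12

Here $\pi$ is a linear rule obeying conservation and monotonicity, with $\mu$ and $q$ as in (4) and (5). Planarity is not assumed.

**Lemma 11** *Let $T$ be a nonempty trim set. In (a) and (b), let $Q$ be an ear of $T$ from $u$ to $v$.*

*(a) Every edge $e=(i,j)\in T$ with $\mu_e(T)>0$ has $u\preceq i$ and $j\preceq v$.*

*(b) If $q_{T\cup Q}>0$ on $Q$, then $q_T>0$ on some path from $u$ to $v$.*

*(c) If $q_T>0$ on a route $P$, then $T$ has a sweep starting at $P$.*

**Proof** The flow $q_{T\cup Q}$ equals a constant $c\ge0$ on $Q$. Put $g=q_T-q_{T\cup Q}+c\mathbf 1_Q$. This is a flow of value $c$ from $u$ to $v$, supported on $T$. By (5),
$$q_T(e)\ge g(e)\ge\mu_e(T)\ge0\qquad(e\in T).$$
Decomposing $g$ into paths from $u$ to $v$ proves (a) and (b).

For (c), induct on $|T|$. The case $T=P$ is trivial. Otherwise, another route in $T$ merges into $P$. Let $v$ be the first node of $P$ with at least two incoming edges in $T$. There is a second path from $0$ to $v$ in $T$, so some node of $P$ before $v$ has at least two outgoing edges in $T$. Let $u$ be the last such node before $v$, and let $Q$ be the part of $P$ from $u$ to $v$.

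The internal nodes of $Q$ meet no other edges of $T$. In $T'=T\setminus Q$, node $u$ keeps an outgoing edge and $v$ keeps an incoming edge. Thus every edge of $T'$ extends to a route in $T'$. So $T'$ is trim and $Q$ is an ear of it.

By (b), $q_{T'}>0$ on some path $R$ from $u$ to $v$. By (5), $q_{T'}\ge q_T>0$ on $P\setminus Q$. By induction, $T'$ has a sweep starting at $(P\setminus Q)\cup R$. Prepend $Q$. □

**Lemma 12** *There is a sweep with $\mu_e(S_{\ell(e)})>0$ for every edge $e$.*

**Proof** Call a sweep *$k$-supported* if the inequality holds whenever $\ell(e)\le k$. The flow $q_E$, with $q_E(e)=\mu_e(E)$, is nonnegative and has value one. It is therefore positive on some route, and Lemma 11(c) gives a $0$-supported sweep.

Suppose $\sigma$ is $(k-1)$-supported, with $1\le k\le m$. We construct a $k$-supported sweep. Write $S=S_k$, and let $Q_k$ run from $u$ to $v$. By Lemma 10(b), $u$ and $v$ are nodes of $S$, and $S\ne\emptyset,E$. Hence $g=\pi(\chi_S)$ is a circulation. By (4),
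$$g(e)=\mu_e(S)\ge0\quad(e\in S),\qquad g(e)=-\!\!\sum_{S'\ni e:\ \operatorname{tr}(S'\setminus e)=S}\!\!\mu_e(S')\le0\quad(e\notin S).$$
For $e\in Q_k$, the last sum includes $S'=S_{\ell(e)}$ by Lemma 10(a). So $g<0$ on $Q_k$.

Call an edge positive or negative according to the sign of $g$. The positive and negative parts $g^+$ and $g^-$ have the same net inflow at every node. We claim that $g^+$ is a flow of positive value from $u$ to $v$.

Suppose a node $w$ of $S$ is the head of an edge outside $S$. Extend that edge backward until it first meets a node of $S$. This gives an ear of $S$ ending at $w$. By Lemma 11(a),
$$\text{every positive edge has head}\preceq w.\tag{9}$$
In particular, (9) holds for $w=v$.

Now let $w$ have positive net inflow under $g^+$ and $g^-$. It is the head of a positive edge, so it is a node of $S$ and $w\preceq v$. It is also the head of a negative edge, so (9) holds for $w$. Any two such nodes therefore precede each other, and there is at most one. Following negative edges forward from $v$ for as long as possible, we reach such a node $w\succeq v$. So $v$ is the only node with positive net inflow. With directions reversed, the same argument shows that $u$ is the only node with positive net outflow. This proves the claim.

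Consequently, there is a path $R\subseteq S$ from $u$ to $v$ with $\mu_e(S)>0$ for all $e\in R$. By Lemma 10(c), the route $P'=(P_{k-1}\setminus Q_k)\cup R$ lies in $T_k$. Equation (5) shows that $q_{T_k}>0$ on $P'$:

- For $e\in R$, we have $S\supseteq T_k$ and $\mu_e(S)>0$.
- For $e\in P_{k-1}\setminus Q_k$, we have $S_{\ell(e)}\supseteq T_{\ell(e)}\supseteq T_k$ and $\mu_e(S_{\ell(e)})>0$.

By Lemma 11(c), $T_k$ has a sweep starting at $P'$. Prepend $Q_k,\dots,Q_1$ in turn. The resulting sweep of $E$ has the same $P_0,\dots,P_{k-1}$ and $Q_k$ as $\sigma$. By Lemma 10(b), it has the same $S_0,\dots,S_k$. Its $k$th new path is $R$, so it is $k$-supported. All sweeps have the same length, so the case $k=m$ proves the lemma. □

## Appendix E. Proof of Theorem 8

**Proof** *There are only two sweep rules.* All embeddings of a 3-connected planar graph have the same facial cycles (Whitney, 1932), and this passes to subdivisions. By Lemma 9, all sweeps have the same pair $\{P_0,P_m\}$ and the same family of cycles $Q_k\cup R_k$.

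Each edge lies on the $R$-side of one face and the $Q$-side of another, and the dual is connected. So the choice of $P_0$ determines which side of every face is which. It thus determines the dual graph up to renumbering, and hence the rule (3). Every sweep rule is therefore $\pi^\sigma$ or $\pi^{\bar\sigma}$.

*Their difference has rank at least two.* Let $A=\pi^\sigma-\pi^{\bar\sigma}$. A 3-connected planar graph has at least four faces, so $m\ge2$. By Lemma 10(a) and (b), $T_k\subseteq S_i$ exactly when $i\le k$, since $Q_i\subseteq T_k\setminus S_i$ for $i>k$. Thus $\pi^\sigma(a_{T_k})=\mathbf 1_{P_k}$.

The flow $\pi^{\bar\sigma}(a_{T_k})$ is nonnegative and has value one. On each $e\in P_m$ it equals $\Delta_ea_{T_k}(E)=1$, so it is $\mathbf 1_{P_m}$. The image of $A$ therefore contains $\mathbf 1_{P_0}-\mathbf 1_{P_m}$ and $\mathbf 1_{P_1}-\mathbf 1_{P_m}$. Both are nonzero and only the second vanishes on $Q_1$, so they are independent.

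*Part (a).* The listed rules obey both axioms. For the converse we use the familiar rank-one compatibility argument for gradients (cf. Ball and James, 1987). By (6),
$$D\pi^\eta(y)=\pi^{\bar\sigma}+\lambda_\eta(y)A$$
for a smooth function $\lambda_\eta:\mathcal Y\to[0,1]$. Symmetry of second derivatives gives
$$(\partial_z\lambda_\eta)\,Az'=(\partial_{z'}\lambda_\eta)\,Az\qquad\text{for all }z,z'\in\mathcal Y.$$
Given $z$, choose $z'$ with $Az'$ outside the span of $Az$. Then $\partial_z\lambda_\eta=0$. So $\lambda_\eta$ is constant, and $\pi^\eta=\pi^\eta(0)+\pi^{\bar\sigma}+\lambda_\eta A$. Let $\eta\to0$ along a sequence on which $\lambda_\eta$ converges. This gives the stated form with $c=\pi(0)$, which is a circulation by conservation.

*Part (b).* Lemmas 1(b) and 10(d) give $y^*(\bar S_{m+1-k})=y(S_k)$. Hence
$$\pi_e^{\bar\sigma}(y^*)=y(S_{r(e)})-y(S_{\ell(e)})=-\pi_e^\sigma(y),$$
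and likewise $\pi^\sigma(y^*)=-\pi^{\bar\sigma}(y)$. A rule as in (a) therefore satisfies
$$\pi(y)+\pi(y^*)=2c+(2\lambda-1)Ay.$$
Since $A\ne0$, this vanishes for all models exactly when $c=0$ and $\lambda=1/2$. □
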